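\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cN{{\mathcal N}}
\def\cX{{\mathcal X}}
\def\1{{\bf 1}}
\def\ty{{\widetilde y}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\numberwithin{equation}{section}

\begin{document}

\title[Global convergence of dynamical truncation in DL]
{Global convergence of dynamical truncation and exact neural collapse without backpropagation in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the gradient flow of ReLU truncation maps, studied by T.~Chen for well separated clusters, trains deep networks on data of arbitrary shape without backpropagation. The network has random orthogonal weights and fixed width $n$, the sum of the input and output dimensions. Its layers start as the identity, and their biases are trained in turn, on a Euclidean loss whose target is gradually rotated from the input to the label. For classification, the expected loss at depth $L$ is $O(L^{-1/n})$, uniformly in the number of training data, under a condition on the scale of the labels that is also necessary. With high probability, finitely many further layers contract every class exactly to a point, including its unseen elements. For noisy labels, the rescaled last hidden layer converges to the regression function, provided the latter is almost everywhere continuous. For a variant in which all layers are trained simultaneously, we identify the trained network at infinite depth as Moreau's sweeping process.
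\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In this paper, we study whether gradient flow can reach zero loss in underparametrized Deep Learning (DL) networks, and what the individual layers do to the data when it succeeds. Our starting point is the description of training in the input layer given by Chen in \cite{Ch}. A ReLU layer with orthogonal cumulative weight $R\in O(n)$ and cumulative bias $b\in\R^n$ acts on input space through the {\em truncation map}
\begin{equation}\label{eq-tau}
	\tau_{R,b}(p) := R^T\big(\sigma(Rp+b)-b\big) \,,
\end{equation}
where $\sigma(a)=\max\{0,a\}$ in each component. This is the nearest point projection onto a rotated and translated orthant, and a network is a composition $P$ of such projections. Its {\em Euclidean loss} is
\begin{equation}\label{eq-loss}
	\cC[P] := \frac12\int |P(x)-\ty|^2 \, d\mu(x,y) \,,
\end{equation}
where $\mu$ is the distribution of the data, and $\ty$ is the label $y$ pulled back to input space.

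It is shown in \cite{Ch} that the gradient flow pushes the faces of an orthant into a cluster of data, and can contract the cluster to a point in finite time. The analysis assumes that every layer acts on a single class, and that most of this class is already truncated at the initial time. The dynamics without such {\em cluster separated truncations} is left open. It is also suggested there that the geometric picture should lead to gradient methods free of backpropagation. We give such a method, and prove that it converges globally for classes of any shape.

There are two obstacles. A layer that truncates nothing is an equilibrium, so it never starts to move. More seriously, truncation is irreversible: once a layer has merged points from different classes, no later layer can separate them. We remove the first obstacle with a small weight decay on the biases. To remove the second, we place inputs and labels in the two summands of $\R^n=\R^d\oplus\R^Q$, with $|x|=1$ and $\ty=\rho y$, and replace $\ty$ in \eqref{eq-loss} by the moving target
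\begin{equation}\label{eq-rot}
	z_t(x,y) := \cos\Big(\frac{\pi t}2\Big)\, x + \sin\Big(\frac{\pi t}2\Big)\, \ty
	\;\;\;,\;\;\; t\in[0,1] \,.
\end{equation}
At $t=0$, the identity map has zero loss, and at $t=1$ we recover \eqref{eq-loss}. The $\ell$-th of $L$ layers starts as the identity, with a Haar distributed weight, and its bias follows the gradient flow of \cite[Section 4.3]{Ch} for the target $z_{\ell/L}$. The initialization does not depend on the data, and every neuron solves a scalar ODE. We refer to this as the {\em annealed truncation flow}.

\subsection{Summary of main results}

Our main result is Theorem \ref{thm-main}. It bounds the error of the annealed truncation flow, at every layer, for an arbitrary data distribution and an arbitrary moving target. Let $P_\ell$ denote the trained network of depth $\ell$. For the target \eqref{eq-rot}, we obtain the following.

\begin{itemize}
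\item
{\em Global convergence} (Theorem \ref{thm-class}). Let the classes be arbitrary compact sets with minimal mutual distance $\Delta>0$, and let the labels be one-hot. If $\sqrt2\rho\leq\Delta$, then
\begin{equation}\label{eq-intro-rate}
	\E\,\cC[P_L] \leq 105\, L^{-1/n} \,.
\end{equation}
The bound involves neither the number of training data nor the shape of the classes. If $\sqrt2\rho>\Delta$, the loss is bounded away from zero for all parameters and all depths. Thus, the flow drives the loss to zero whenever this is possible at all. If one weight vector per layer is initialized from a sample, the dimension $n$ disappears from the rate, and only a covering number of the data enters.

\item
{\em Exact collapse in finite time} (Theorem \ref{thm-collapse}). With high probability, finitely many layers, trained for a finite time on finitely many samples, map each class to a single point. This holds on the entire support of the distribution. Fitting the output matrix then gives zero test loss.

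\item
{\em Overlapping classes and noisy labels} (Theorem \ref{thm-noise}). If $f(x)=\E[y|x]$ is continuous almost everywhere, then $\rho^{-1}P_L\rightarrow f$ in mean square for $\rho=L^{-1/(4n)}$. The last hidden layer loses its component in the input summand, and retains the Bayes predictor.
\end{itemize}

In Proposition \ref{prop-lip}, we show that with one more neuron per layer, the flow learns any $1$-Lipschitz regression function, under noise of constant variance, with a network that is itself $1$-Lipschitz.

In Theorem \ref{thm-sweep}, we address the interpretability question that motivates \cite{Ch}. We train all layers simultaneously, by the gradient flow of a sum of layerwise losses. For arbitrary labels and targets, the random weights average out as $L\rightarrow\infty$, and the trained network converges to the solution map of
\begin{equation}\label{eq-intro-sweep}
	-\partial_t w_t \in N_{K_t}(w_t) \,.
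\end{equation}
Here $t=\ell/L$, $K_t$ is the convex hull of the targets and the origin, and $N_{K_t}$ is its normal cone. This is the sweeping process of Moreau \cite{Mo}.

These results concern layerwise training with moving targets. In Theorem \ref{thm-main}, end-to-end descent of all weights and biases may be inserted between the stages, but it is not what drives the convergence. We do not prove convergence of the end-to-end flow with fixed labels.

The closest earlier works are \cite{Ch} and the explicit construction of zero loss minimizers for sequentially linearly separable data in \cite{CE}. From them, we take the truncation maps, the bias equation, and the mechanism by which one layer contracts one cluster. Neural collapse was observed in \cite{PHD}. For end-to-end training, it has been proved in approximate form for networks with a wide first layer \cite{JSWM} and in a mean field regime \cite{WM}, and in directional form for orthogonally separable data \cite{MZV}. The distinction between collapse on training and test data is emphasized in \cite{HBN}.

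For greedy layerwise training, see \cite{BLPL,BEO}. Known guarantees assume a weak learning condition \cite{HALS} or a particular generative model \cite{MS}. The loss of information in greedy training is discussed in \cite{WNSYH}, and layerwise targets derived from the labels are used in \cite{LTP}. We are not aware of an earlier global convergence theorem for layerwise gradient training of plain ReLU networks of fixed width on general data. The expressivity of networks with random weights and adjustable biases is studied in \cite{Wi}. The density of ReLU networks with weights of norm at most one among $1$-Lipschitz maps is proved in \cite{Go,MFS}; these results construct networks, and do not address gradient training.

The path \eqref{eq-rot} is the trigonometric interpolant of \cite{AV}. Between orthogonal subspaces, it is the classical device for making a contraction continuous, see \cite{Al,BC}. Our estimate of the progress made by a random half space follows the pattern used for randomized projection methods, see \cite{LL}.


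\section{Definition of the model and of the flow}

\subsection{Truncation maps}

Let $n\geq2$, and let $u_1,\dots,u_n$ denote the rows of $R\in O(n)$. In terms of the {\em thresholds} $\theta_r:=-b_r$, the map \eqref{eq-tau} reads
\begin{equation}\label{eq-max}
	u_r\cdot\tau_{R,b}(p) = \max\{u_r\cdot p\,,\,\theta_r\}
	\;\;\;,\;\;\; r=1,\dots,n \,.
\end{equation}
Hence, $\tau_{R,b}$ is $1$-Lipschitz, and it is constant on the negative sector $\{p \,|\, Rp+b\leq0\}$. We will always have $b\geq0$, so that
\begin{equation}\label{eq-norm}
	|\tau_{R,b}(p)|\leq|p| \,.
\end{equation}
We write $\tau^{(\ell)}:=\tau_{R_\ell,b^{(\ell)}}$ and
\begin{equation}
	P_\ell:=\tau^{(\ell)}\circ\cdots\circ\tau^{(1)}
	\;\;\;,\;\;\; P_0:={\rm id} \,.
\end{equation}
This is an ordinary fully connected network without skip connections. Indeed, let $R_0$ be the identity matrix and $b^{(0)}=0$. Then $x^{(\ell)}:=R_\ell P_\ell(x)+b^{(\ell)}$ satisfies
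\begin{equation}
	x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)
	\;\;,\;\;
	W_\ell=R_\ell R_{\ell-1}^T
	\;\;,\;\;
	b_\ell=b^{(\ell)}-W_\ell b^{(\ell-1)} \,.
\end{equation}
If the $R_\ell$ are independent and Haar distributed, then so are the $W_\ell$.

\subsection{Euclidean loss with moving targets}

Let $\mu$ be a probability distribution of pairs $(x,y)$, where $x\in\R^n$ is the input, padded to the width of the network. It may be the empirical distribution of a training set, or a population.

\begin{definition}
A {\em schedule} of size $B$ is a family of measurable maps $z_t(x,y)\in\R^n$, continuously differentiable in $t\in[0,1]$, such that almost surely,
\begin{equation}\label{eq-size}
	|x|\leq B \;\;\;,\;\;\; |z_t|\leq B \;\;\;,\;\;\; |\partial_t z_t|\leq 2B \,.
\end{equation}
\end{definition}

We fix a Borel set $\cX$ of inputs of full measure, and a version of
\begin{equation}
	q_t(x):=\E[\,z_t(x,y)\,|\,x\,]
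\end{equation}
on $\cX$ with the same regularity and bounds as $z_t$. The flow only uses $z_t$, while $q_t$ appears in the analysis. We define
\begin{equation}
	\cC_t[P]:=\frac12\int|P(x)-z_t(x,y)|^2 d\mu
	\;\;\;,\;\;\;
	\cE_t[P]:=\int|P(x)-q_t(x)|^2 d\mu \,.
\end{equation}
The difference $\cC_t-\frac12\cE_t$ does not depend on $P$, and it vanishes if $y$ is a function of $x$.

\subsection{Gradient flow of the cumulative biases}

Let $t_\ell:=\ell/L$. We fix a decay rate $\gamma$, a training time $T$ and a batch size $M$ with
\begin{equation}\label{eq-par}
	0<\gamma\leq\frac1{nL^2}
	\;\;\;,\;\;\;
	T\geq\gamma^{-2}
	\;\;\;,\;\;\;
	M\geq\gamma^{-3} \,.
\end{equation}
The $\ell$-th layer is trained on a measure $\nu_\ell$. This is either $\mu$ itself, or the empirical measure of $M$ new independent samples from $\mu$. The results of Sections \ref{sec-main} and \ref{sec-appl} hold in both cases. The bias descends the gradient of
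\begin{equation}
	b\mapsto\frac12\int|\tau_{R_\ell,b}(P_{\ell-1}(x))-z_{t_\ell}(x,y)|^2 d\nu_\ell+\frac\gamma2|b|^2 \,,
\end{equation}
that is,
\begin{equation}\label{eq-flow}
	\partial_s b = -\int H^\perp\big(R_\ell P_{\ell-1}(x)+b\big)\,\big(b+R_\ell z_{t_\ell}(x,y)\big)\,d\nu_\ell-\gamma b \,.
\end{equation}
Here, $H^\perp(p)$ is the diagonal matrix with entry $1$ where $p_r\leq0$, and $0$ elsewhere. For a constant target and $\gamma=0$, this is the equation of \cite[Section 4.3]{Ch}. We start from $b(0)=B\1$, where $\1=(1,\dots,1)^T$. By \eqref{eq-norm}, the layer then initially acts as the identity on all data.

The components of \eqref{eq-flow} decouple. Let $u$ be a row of $R_\ell$, and set $a:=u\cdot P_{\ell-1}(x)$ and $c:=u\cdot z_{t_\ell}(x,y)$. The corresponding threshold satisfies
\begin{equation}\label{eq-ode}
	\partial_s\theta=v(\theta):=\int_{\{a\leq\theta\}}(c-\theta)\,d\nu_\ell-\gamma\theta
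	\;\;\;,\;\;\;\theta(0)=-B \,.
\end{equation}
Since $v$ may jump when $\theta$ meets a data point, we specify the solution. We have $v(-B)>0$. The threshold increases as long as its velocity is positive, and it is stopped at $0$ in order to keep $b\geq0$. Thus, with $\theta_*:=\min\{0,\inf\{\theta\geq-B\,|\,v(\theta)\leq0\}\}$,
\begin{equation}\label{eq-sol}
	\theta(s):=\sup\Big\{\theta\in[-B,\theta_*]\;\Big|\;\int_{-B}^\theta\frac{d\vartheta}{v(\vartheta)}\leq s\Big\} \,.
\end{equation}
For an empirical measure, this function is piecewise exponential, and it is computed by sorting the values of $a$.

\begin{definition}\label{def-flow}
The {\em annealed truncation flow} consists of the following stages, for $\ell=1,\dots,L$.
\begin{enumerate}
\item Append a layer with an independent Haar distributed $R_\ell\in O(n)$.
\item Solve \eqref{eq-flow} up to time $T$, and set $b^{(\ell)}:=b(T)$.
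\item Optionally, change the weights in $O(n)$ and the nonnegative biases of the first $\ell$ layers in any way that does not increase $\cC_{t_\ell}$. The change must depend measurably on the past only.
\end{enumerate}
We denote by $P_\ell$ the network at the end of the $\ell$-th stage.
\end{definition}

Step (3) allows for end-to-end descent of any duration. If it is omitted, no backpropagation occurs, and $P_\ell$ is the $\ell$-th hidden layer of the final network.


\section{Global convergence without cluster separated truncations}
\label{sec-main}

\subsection{The defect of a schedule}

A truncation can only move a data point by pushing it with a hyperplane that ends up with all other data on one side. The following quantity measures how far the targets are from moving in this manner.

\begin{definition}
Let $K_t$ be the closed convex hull of $\{0\}\cup q_t(\cX)$. The {\em defect} of the schedule is
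\begin{equation}\label{eq-defect}
	\cD:=\int_0^1 dt\int D_t(x)\,d\mu
	\;\;\;,\;\;\;
	D_t(x):=\max_{w\in K_t}\;\partial_tq_t(x)\cdot(q_t(x)-w)\;\geq\;0\,.
\end{equation}
\end{definition}

Thus, $D_t(x)=0$ means that the velocity of $q_t(x)$ is an inward normal of $K_t$. In \eqref{eq-defect}, it suffices to take the supremum over $w=0$ and $w=q_t(x')$ with $x'\in\cX$.

\begin{theorem}\label{thm-main}
For every distribution $\mu$, every schedule of size $B$, and every $L\geq1$, the annealed truncation flow with parameters \eqref{eq-par} satisfies
\begin{equation}\label{eq-main}
	\E\,\cE_{t_\ell}[P_\ell]\;\leq\;\cE_0[{\rm id}]+2\cD+210\,B^2L^{-1/n}
\end{equation}
for $\ell=1,\dots,L$. The expectation is over the weights and the batches.
\end{theorem}

We prove this in Appendix \ref{app-main}. The reason for it is as follows. A single layer comes nowhere near realizing the map $q_{t_{\ell-1}}\mapsto q_{t_\ell}$, and it may leave almost all data untouched. However, if the defect vanishes, the motion of the target can only increase the error of a point that lies {\em outside} of $K_t$. These are the points on which the gradient flow makes progress, because every half space containing $K_t$ moves them closer to their targets. The errors that truncations cannot repair therefore do not grow.

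\subsection{Flow of a single threshold}

The loss of one neuron is not convex in its threshold. The next lemma shows that the flow nevertheless does as well as the supporting half space of the targets, up to an error of mean $O(\gamma)$. For compact convex $K$, we write
\begin{equation}
	\kappa_K(u):=\min_{w\in K}u\cdot w \,.
\end{equation}

\begin{lemma}\label{lm-neuron}
Let $p(x)$ and $z(x,y)$ be measurable with values in the unit ball, and $q=\E[z|x]$. Let $K$ be a closed convex subset of the unit ball containing $0$ and $q(\cX)$. For a unit vector $u$, set $a=u\cdot p$, $c=u\cdot z$ and $\kappa=\kappa_K(u)$. Let $\theta_1=\theta(T)$ be given by \eqref{eq-sol}, with $B=1$, $\gamma\leq1$, $T\geq\gamma^{-2}$ and $M\geq\gamma^{-3}$.

Then, there is a random variable $\chi\geq0$ with $\E\chi\leq150\gamma$, such that $\theta_1\geq\kappa-\sqrt\chi$ and
\begin{equation}\label{eq-gain}
	\int(\max\{a,\theta_1\}-u\cdot q)^2d\mu
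	\leq\int(a-u\cdot q)^2d\mu-\int(\kappa-a)_+^2d\mu+\chi \,.
\end{equation}
If the flow is run on $\mu$ itself, then $\theta_1\geq\kappa-\gamma$.
\end{lemma}

\begin{proof}
Let $\nu$ be the measure on which the flow is run. Since $a$ depends on $x$ only,
\begin{equation}
	v_0(\theta):=\int_{\{a\leq\theta\}}(u\cdot q-\theta)\,d\mu=\int_{\{a\leq\theta\}}(c-\theta)\,d\mu \,.
\end{equation}
We define
\begin{equation}
	\xi:=\sup_{\theta\in[-1,0]}|v(\theta)+\gamma\theta-v_0(\theta)|
	\;\;,\;\;
	\eta:=\frac{\xi+T^{-1}}\gamma
	\;\;,\;\;
	\chi:=\eta^2+2\gamma+2\xi \,.
\end{equation}
We have $-1\leq\kappa\leq0$ and $u\cdot q\geq\kappa$, so that
\begin{equation}\label{eq-v0}
	v_0(\theta)\geq(\kappa-\theta)\,\mu(a\leq\theta)\geq0
	\;\;\;{\rm for}\;\;\theta\leq\kappa \,.
\end{equation}
For $-1\leq\theta\leq\kappa-\eta$, it follows that $v(\theta)\geq\gamma\eta-\xi=T^{-1}$. This interval has length at most one, and is therefore traversed by time $T$. Hence,
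\begin{equation}
	\theta_1\geq\theta_0:=\max\{-1,\kappa-\eta\} \,.
\end{equation}
This proves both lower bounds on $\theta_1$, as $\xi=0$ and $\eta\leq\gamma$ if $\nu=\mu$.

Because $a\geq-1$, Fubini's theorem gives
\begin{equation}
	\int\big((a-u\cdot q)^2-(\max\{a,\theta_1\}-u\cdot q)^2\big)d\mu=2\int_{-1}^{\theta_1}v_0(\theta)\,d\theta \,.
\end{equation}
By \eqref{eq-v0} and $0\leq\kappa-\theta_0\leq\eta$,
\begin{equation}
	2\int_{-1}^{\theta_0}v_0\,d\theta
	\geq2\int_{-1}^{\kappa}(\kappa-\theta)\,\mu(a\leq\theta)\,d\theta-\eta^2
	=\int(\kappa-a)_+^2d\mu-\eta^2 \,.
\end{equation}
On $[\theta_0,\theta_1)$, we have $v>0$, and thus $v_0\geq-\gamma-\xi$. This yields \eqref{eq-gain}.

It remains to estimate $\xi$ for an empirical measure. Let $g$ be either of the functions $c$ and $1$. Symmetrization with independent random signs $\epsilon_i$ gives
\begin{equation}
	\E\sup_\theta\Big|\int_{\{a\leq\theta\}}g\,d(\nu-\mu)\Big|^2
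	\leq4\,\E\sup_\theta\Big|\frac1M\sum_{i:\,a_i\leq\theta}\epsilon_ig_i\Big|^2
	\leq\frac{16}M \,.
\end{equation}
In the last step, we ordered the samples by the value of $a_i$, and applied Doob's $L^2$ inequality to the partial sums. Hence, $\E\xi^2\leq64/M\leq64\gamma^3$. We conclude that $\E\eta^2\leq130\gamma$ and $2\E\xi\leq16\gamma$, so that $\E\chi\leq150\gamma$.
\end{proof}

The lemma also shows why the target has to move. Consider two classes consisting of single unit vectors $x_1,x_2$ with $x_1\cdot x_2>0$. For some $c_*>0$, there is an open set of $R_1$ for which all components of $R_1x_1$ and $R_1x_2$ are below $-c_*$. Suppose that the first layer is trained on $\mu$ with the final targets $\ty$, where $|\ty|\leq\rho$ and $\rho+\gamma<c_*$. Then, all of its thresholds exceed $-c_*$, and it merges $x_1$ with $x_2$. Greedy training on the loss \eqref{eq-loss} thus fails with a probability that does not decrease with the depth.


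\section{Zero loss, neural collapse and regression}
\label{sec-appl}

Except in Section \ref{ssec-lip}, we let $\R^n=\R^d\oplus\R^Q$, with $x$ in the unit sphere of the first summand, and $y$ in the unit ball of the second. Bounded inputs can be placed on a sphere by scaling them and adding a coordinate. Let $0<\rho\leq1$ and $\ty=\rho y$. The output of the network is $\rho^{-1}\Pi P_L(x)$, where $\Pi$ is the projection to $\R^Q$. In particular, the standard $L^2$ loss is at most $\rho^{-2}\cC[P_L]$.

We use the schedule \eqref{eq-rot}, for which $B=1$, $\cE_0[{\rm id}]=0$ and $\cC_1=\cC$. Let $f(x)=\E[y|x]$ and $\varphi=\frac{\pi t}2$. For $x,x'\in\cX$, we find
\begin{align}
	\partial_tq_t(x)\cdot q_t(x)&=\frac\pi2\sin\varphi\cos\varphi\,\big(\rho^2|f(x)|^2-1\big)\;\leq\;0 \,,
	\\
	\partial_tq_t(x)\cdot(q_t(x)-q_t(x'))&=\frac\pi2\sin\varphi\cos\varphi\;\Gamma(x,x') \,,
\end{align}
where
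\begin{equation}\label{eq-Gamma}
	\Gamma(x,x'):=\rho^2f(x)\cdot(f(x)-f(x'))-\frac12|x-x'|^2 \,.
\end{equation}
Since $\Gamma(x,x)=0$ and $\int_0^1\frac\pi2\sin\varphi\cos\varphi\,dt=\frac12$, we obtain
\begin{equation}\label{eq-D-rot}
	2\cD=\int\sup_{x'\in\cX}\Gamma(x,x')\,d\mu \,.
\end{equation}

\subsection{Separated classes of arbitrary shape}
\label{ssec-class}

Let $\cX$ be the support of the input distribution. We assume that it is a disjoint union of nonempty compact classes $\cX_1,\dots,\cX_Q$, $Q\geq2$, and that $y=e_j$ on $\cX_j$, where $e_j$ is the $j$-th basis vector of $\R^Q$. Let $\Delta>0$ be the smallest distance between different classes. Let $\cN(r)$ be the smallest number of Borel sets of diameter at most $r$ that cover $\cX$. For the empirical measure giving equal mass to all classes, $Q\,\cC$ is the Euclidean loss of \cite{Ch}.

\begin{theorem}\label{thm-class}
In this setting, the following holds.
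\begin{enumerate}
\item[(i)] If $\sqrt2\rho>\Delta$, then $\cC$ has a positive lower bound on the set of all compositions of truncation maps.
\item[(ii)] If $\sqrt2\rho\leq\Delta$, the annealed truncation flow satisfies
\begin{equation}
	\E\,\cC_{t_\ell}[P_\ell]\leq105\,L^{-1/n}
	\;\;\;,\;\;\;\ell=1,\dots,L \,.
\end{equation}
\item[(iii)] Let $\sqrt2\rho\leq\Delta$. In step (1) of Definition \ref{def-flow}, take instead any $R_\ell\in O(n)$ whose first row is the direction of $\partial_tz_{t_\ell}(x^*,y^*)$, for a new sample $(x^*,y^*)$ from $\mu$. Then, for all $0\leq r<\Delta$,
\begin{equation}
	\E\,\cC[P_L]\leq8r+\frac{8\cN(r)+80}L \,.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), there are points $x,x'$ in different classes with $\omega:=\sqrt2\rho-|x-x'|>0$. A $1$-Lipschitz map misses the target of one of them by at least $\omega/2$. It then has error at least $\omega/4$ on the ball of radius $\min\{\omega/4,\Delta/2\}$ in $\cX$ around that point. Both balls have positive mass, which proves (i).

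In case (ii), the first term in \eqref{eq-Gamma} is zero if $x,x'$ belong to the same class, and equals $\rho^2\leq\frac12\Delta^2$ otherwise. Hence, $D_t\equiv0$, and Theorem \ref{thm-main} applies. Part (iii) is proved in Appendix \ref{app-iii}.
\end{proof}

If $\cN(r)=O(r^{-k})$, part (iii) gives the rate $O(L^{-1/(k+1)})$ in any ambient dimension. For $N$ training points, the choice $r=0$ gives the rate $O(N/L)$.

\subsection{Exact collapse in finite time}

We now append $m$ further layers with independent Haar weights, and train them in turn by \eqref{eq-flow}, with the same $\gamma,T,M$. The $i$-th of them has the slightly shortened target $(1-\varepsilon_i)\ty$. Let
\begin{equation}
	\pi_*:=\min_j\mu(\cX_j)
	\;\;\;,\;\;\;
	\phi(r):=\inf_{x\in\cX}\mu\big(\{x'\,|\,|x'-x|\leq r\}\big) \,.
\end{equation}
By compactness, $\phi(r)>0$ for all $r>0$.

\begin{theorem}\label{thm-collapse}
In the setting of Section \ref{ssec-class}, let $n\geq5$, $\sqrt2\rho\leq\Delta$ and $0<\alpha<1$. There exist $m$ and $\varepsilon_1,\dots,\varepsilon_m$, depending only on $(n,Q,\pi_*,\alpha)$, and $L_0$, depending in addition on $\rho$ and $\phi$, such that the following holds for every $L\geq L_0$.

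With probability at least $1-\alpha$, the trained network $P_{L+m}$ is constant on each class $\cX_j$, and the points $w_j:=\Pi P_{L+m}(\cX_j)$ form a basis of $\R^Q$. In particular, the output matrix $[w_1\cdots w_Q]^{-1}$ gives zero loss on all of $\cX$.
\end{theorem}

On any sample that meets every class, the gradient flow for the output matrix is a linear ODE which converges exponentially to $[w_1\cdots w_Q]^{-1}$, see \cite[Section 7]{Ch}.

\begin{proof}
{\em Step 1: Weights that single out one class.}
Let $c_0:=1/(2\sqrt n)$, and let $\cG_j$ be the open set of $R\in O(n)$ whose rows satisfy
\begin{equation}
	u_r\cdot e_j<-c_0
	\;\;\;,\;\;\;
	u_r\cdot e_j<u_r\cdot e_k
	\;\;\;{\rm for\;all}\;r\;{\rm and}\;k\neq j \,.
\end{equation}
To see that it is nonempty, take the reflection that exchanges $e_j$ and $\1/\sqrt n$. It maps every other basis vector $e$ to $e+(e_j-\1/\sqrt n)/(\sqrt n-1)$. The entries of this vector are at least $-1/(n-\sqrt n)$, which exceeds $-1/\sqrt n$ because $n\geq5$. Changing the sign of the column that belongs to $e_j$ thus gives an element of $\cG_j$. Hence, $\cG_j$ has Haar measure $p_*>0$, which is independent of $j$ by symmetry.

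{\em Step 2: Choice of constants.}
We choose $m$ with $Q(1-p_*)^m\leq\alpha/3$, and set
\begin{equation}
	C_1:=2+6\pi_*^{-1/2}
	\;\;\;,\;\;\;
	A:=(C_1+2)/c_0
	\;\;\;,\;\;\;
	\varepsilon_i:=A^i\varepsilon_0 \,,
\end{equation}
with $\varepsilon_0>0$ so small that $C_1\varepsilon_m<Q^{-1/2}$. Let $r_0:=\varepsilon_0\rho/2<\Delta$. We consider the following events.
\begin{itemize}
\item[(a)] For each $j$, one of the last $m$ weights lies in $\cG_j$.
\item[(b)] $\cE_1[P_L]<r_0^2\,\phi(r_0)$.
\item[(c)] The variables $\chi$ of Lemma \ref{lm-neuron}, for the $nm$ neurons of the last $m$ layers, sum to at most $(\varepsilon_0\rho)^2$.
\end{itemize}
In (c), the lemma is applied with $K$ the convex hull of $0$ and the current targets. The quantities in (b) and (c) have expectations at most $210L^{-1/n}$ and $150mL^{-2}$. By Markov's inequality, (a), (b) and (c) hold together with probability at least $1-\alpha$ if $L\geq L_0$. We assume this from now on.

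{\em Step 3: Uniform bounds.}
If $|P_L(x)-\rho e_j|>2r_0$ for some $x\in\cX_j$, then the error exceeds $r_0$ on the ball of radius $r_0$ in $\cX$ around $x$, which contradicts (b). Therefore, $|P_L-\ty|\leq\varepsilon_0\rho$ on $\cX$. It follows that $P_{L+i}(\cX_j)$ has diameter at most $2\varepsilon_0\rho$ for all $i$ and $j$.

Let $\|\cdot\|$ be the norm of $L^2(\mu)$. Summing \eqref{eq-gain} over the neurons of a layer, and using (c),
\begin{equation}
	\|P_{L+i}-(1-\varepsilon_i)\ty\|\leq\|P_{L+i-1}-(1-\varepsilon_i)\ty\|+\varepsilon_0\rho \,.
\end{equation}
Thus, $\|P_{L+i}-\ty\|\leq\|P_{L+i-1}-\ty\|+3\varepsilon_i\rho$. Since $A\geq2$, induction gives $\|P_{L+i}-\ty\|\leq6\varepsilon_i\rho$. Every class then contains a point with error at most $6\pi_*^{-1/2}\varepsilon_i\rho$, and the bound on the diameters implies
\begin{equation}\label{eq-sup}
	\sup_{x\in\cX_j}|P_{L+i}(x)-\rho e_j|\leq C_1\varepsilon_i\rho
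	\;\;\;,\;\;\;i=0,\dots,m \,.
\end{equation}

{\em Step 4: Collapse.}
Let $R_{L+i}\in\cG_j$, and let $u$ be one of its rows. For this neuron, $\kappa=(1-\varepsilon_i)\rho\,u\cdot e_j$. By Lemma \ref{lm-neuron} and (c), its final threshold satisfies
\begin{equation}
	\theta\geq\rho\,u\cdot e_j+(c_0\varepsilon_i-\varepsilon_0)\rho
	>\rho\,u\cdot e_j+C_1\varepsilon_{i-1}\rho \,.
\end{equation}
By \eqref{eq-sup}, this exceeds $u\cdot P_{L+i-1}(x)$ for all $x\in\cX_j$. Hence, the image of $\cX_j$ lies in the negative sector of $\tau^{(L+i)}$, and is mapped to a point. By (a), this happens for every class.

Finally, \eqref{eq-sup} shows that $\rho^{-1}[w_1\cdots w_Q]$ differs from the identity matrix by at most $\sqrt QC_1\varepsilon_m<1$ in Hilbert-Schmidt norm. It is therefore invertible.
\end{proof}

\subsection{Overlapping classes and noisy labels}

We now drop all assumptions on the separation of the data, and allow $y$ to be random given $x$. The set $K_t$ is then no longer visible in the samples, and the flow has to average out the noise. Let
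\begin{equation}
	\omega(x,r):=\sup\big\{|f(x)-f(x')|\;\big|\;x'\in\cX\,,\,|x-x'|<r\big\} \,.
\end{equation}

\begin{theorem}\label{thm-noise}
For every distribution $\mu$ with $|x|=1$ and $|y|\leq1$,
\begin{equation}\label{eq-noise}
	\E\int|\rho^{-1}P_L(x)-f(x)|^2d\mu
	\leq\int\omega(x,2\rho)\,d\mu+210\,\rho^{-2}L^{-1/n} \,.
\end{equation}
Let $\rho=L^{-1/(4n)}$. If $f|_{\cX}$ is continuous at almost every point, the left hand side tends to zero as $L\rightarrow\infty$. If $f$ is $\lambda$-Lipschitz on $\cX$, it is at most $(\frac12\lambda^2+210)L^{-1/(2n)}$.
\end{theorem}

\begin{proof}
We have
\begin{equation}
	\Gamma(x,x')\leq\rho^2|f(x)-f(x')|-\frac12|x-x'|^2 \,.
\end{equation}
Since $|f|\leq1$, this can only be positive if $|x-x'|<2\rho$, so it is at most $\rho^2\omega(x,2\rho)$. In the Lipschitz case, it is at most $\sup_r(\rho^2\lambda r-\frac12r^2)=\frac12\rho^4\lambda^2$. The claims follow from \eqref{eq-D-rot}, Theorem \ref{thm-main}, and dominated convergence.
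\end{proof}

The norm in \eqref{eq-noise} is that of $\R^n$. It controls both the excess risk of the output and the component of the last hidden layer in $\R^d$. With equality in \eqref{eq-par}, the flow trains $nL$ parameters on $n^3L^7$ samples, so the network is strongly underparametrized.

\subsection{Regression with a $1$-Lipschitz network}
\label{ssec-lip}

In Theorem \ref{thm-noise}, the output weight $\rho^{-1}$ grows with the depth. One more coordinate in the schedule makes this unnecessary when the noise has constant variance.

\begin{proposition}\label{prop-lip}
Let $x\in\R^d$ and $y\in\R^Q$ satisfy $|x|,|y|\leq1$. Assume that $f$ is $1$-Lipschitz on $\cX$, and that $\E[\,|y-f(x)|^2\,|\,x\,]$ is constant. Let $n=d+1+Q$ and $\Lambda=2L^{1/(4n)}$. Use the padded input $(x,\Lambda,0)$ and the schedule
\begin{equation}
	z_t=\big(x\cos\varphi\,,\,\zeta\cos\varphi\,,\,y\sin\varphi\big)
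	\;\;\;,\;\;\;
	\zeta:=\Lambda+\frac{|y|^2-|x|^2}{2\Lambda} \,,
\end{equation}
which has size $B=2\Lambda$. Then, $F(x):=\Pi P_L(x,\Lambda,0)$ is $1$-Lipschitz, and
\begin{equation}
	\E\int|F-f|^2d\mu\leq C\,L^{-1/(2n)}
\end{equation}
for an absolute constant $C$.
\end{proposition}

\begin{proof}
Let $\psi(x):=\E[\,|y|^2\,|\,x\,]-|x|^2\in[-1,1]$. By assumption, it differs from $|f(x)|^2-|x|^2$ by a constant. We have $\bar\zeta:=\E[\zeta|x]=\Lambda+\psi/(2\Lambda)$, and thus $\cE_0[{\rm id}]\leq1/(4\Lambda^2)$. Since $\bar\zeta\geq1\geq|f|$, we find $\partial_tq_t\cdot q_t\leq0$.

Let primes denote values at $x'$. Up to the factor $\frac\pi2\sin\varphi\cos\varphi$, the product $\partial_tq_t\cdot(q_t-q_t')$ equals
\begin{align}
	&f\cdot(f-f')-x\cdot(x-x')-\bar\zeta(\bar\zeta-\bar\zeta')
	\nonumber\\
	&\hspace{1.5cm}=\frac12|f-f'|^2-\frac12|x-x'|^2+\frac{\psi(\psi'-\psi)}{4\Lambda^2}
	\;\leq\;\frac1{16\Lambda^2} \,.
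\end{align}
Here we used $2a\cdot(a-a')=|a-a'|^2+|a|^2-|a'|^2$ for $a=f$ and $a=x$. Hence, $2\cD\leq1/(16\Lambda^2)$, and Theorem \ref{thm-main} gives the bound $\Lambda^{-2}+840\Lambda^2L^{-1/n}$.
\end{proof}


\section{Simultaneous training and the effective equation in depth}

Finally, we train all layers at once, and determine the trained network also away from the training inputs. Let $\mu$ be the uniform measure on $N$ pairs with distinct inputs, so that $q_t=z_t$. We allow an arbitrary schedule of size $B$, and make no assumption on its defect. During training, each layer is now fed the target of its predecessor. This gives the single loss function
\begin{equation}\label{eq-parallel}
	\widehat\cC(b^{(1)},\dots,b^{(L)}):=\sum_{\ell=1}^L\Big(\frac12\int|\tau^{(\ell)}(q_{t_{\ell-1}})-q_{t_\ell}|^2d\mu+\frac\gamma2|b^{(\ell)}|^2\Big) \,.
\end{equation}
Its gradient flow is an autonomous system of $nL$ uncoupled equations of the form \eqref{eq-ode}, with $a=u\cdot q_{t_{\ell-1}}(x)$. We solve them as in \eqref{eq-sol}. The trained layers are then composed as usual.

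We recall the following theorem of Moreau \cite{Mo}. Let $K_t$ be nonempty closed convex sets which are $\lambda$-Lipschitz in $t$ for the Hausdorff distance. Then, for every $w_0\in K_0$, there is a unique absolutely continuous curve $w_t\in K_t$ starting at $w_0$ such that, for almost all $t$,
\begin{equation}\label{eq-sweep}
	\partial_tw_t\cdot(w_t-w)\leq0\;\;\;{\rm for\;all}\;w\in K_t \,.
\end{equation}
Moreover, this curve is $\lambda$-Lipschitz. Condition \eqref{eq-sweep} is the meaning of \eqref{eq-intro-sweep}. For our sets $K_t$, we may take $\lambda=2B$.

\begin{theorem}\label{thm-sweep}
Let the $R_\ell$ be independent and Haar distributed. Let the biases be obtained from the gradient flow of \eqref{eq-parallel} at time $T\geq\gamma^{-2}$, where $0<\gamma\leq1/(NL)$. Then, for every input $p$ with $|p|\leq B$, every solution $w_t$ of \eqref{eq-sweep}, and $\ell=1,\dots,L$,
\begin{equation}
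	\E\,|P_\ell(p)-w_{\ell/L}|^2\leq|p-w_0|^2+CB^2\Big(L^{-1/n}+\frac{n\log^2(2N)}L\Big) \,,
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

We prove this in Appendix \ref{app-sweep}.

On the convex set $K_0$, the trained network thus has a deterministic limit with a direct geometric meaning. As the depth increases, an input stays at rest until the boundary of $K_t$ reaches it, and it is then pushed in the normal direction. Its final position is a convex combination of the final targets and the origin.

If $z_0(x,y)=x$, the training points follow their targets in this limit if and only if the curves $q_t(x)$ solve \eqref{eq-sweep}, that is, if and only if $\cD=0$. For simultaneous training, the defect is therefore the exact obstruction.


\appendix

\section{Proof of Theorem \ref{thm-main}}
\label{app-main}

All definitions are covariant under a common rescaling of inputs, targets and biases. We may therefore assume that $B=1$. By \eqref{eq-norm}, all activations then lie in the unit ball.

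\subsection{Random half spaces}

\begin{lemma}\label{lm-cap}
Let $K$ be a nonempty closed convex subset of the unit ball, $|p|\leq1$, and $\delta=\dist(p,K)$. If $R\in O(n)$ is Haar distributed with rows $u_r$, then
\begin{equation}
	\E\sum_{r=1}^n(\kappa_K(u_r)-u_r\cdot p)_+^2\geq2\delta\,(\delta/8)^n \,.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\delta>0$. The function
\begin{equation}\label{eq-gap}
	u\mapsto\kappa_K(u)-u\cdot p=\min_{w\in K}u\cdot(w-p)
\end{equation}
is $2$-Lipschitz. It equals $\delta$ at the unit vector $u_*$ that points from $p$ to the nearest point of $K$. Hence, it is at least $\delta/2$ for $|u-u_*|\leq\delta/4$. A spherical cap of Euclidean radius $r\leq2$ has normalized measure at least $\frac12(r/2)^{n-1}$, see \cite[Lemma 2.3]{Ba}. Each row is uniformly distributed on the sphere, so the expectation is at least
\begin{equation}
	n\cdot\frac{\delta^2}4\cdot\frac12\Big(\frac\delta8\Big)^{n-1}=n\,\delta\Big(\frac\delta8\Big)^n \,.
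\end{equation}
Since $n\geq2$, the claim follows.
\end{proof}

\subsection{One stage of the flow}

We condition on the first $\ell-1$ stages, and write
\begin{equation}
	p(x):=P_{\ell-1}(x)\;\;\;,\;\;\;K:=K_{t_\ell}\;\;\;,\;\;\;\delta(x):=\dist(p(x),K) \,.
\end{equation}
We first move the target at fixed $p$. If $w$ is the point of $K_t$ nearest to $p$, then
\begin{equation}\label{eq-drift0}
	\partial_t|p-q_t|^2=2\,\partial_tq_t\cdot(q_t-w)+2\,\partial_tq_t\cdot(w-p)
	\leq2D_t+4\dist(p,K_t) \,.
\end{equation}
The sets $K_t$ are $2$-Lipschitz in $t$, so that $\dist(p,K_t)\leq\delta+2/L$ on $[t_{\ell-1},t_\ell]$. Therefore,
\begin{equation}\label{eq-drift}
	|p-q_{t_\ell}|^2\leq|p-q_{t_{\ell-1}}|^2+2\int_{t_{\ell-1}}^{t_\ell}D_t\,dt+\frac{4\delta}L+\frac8{L^2} \,.
\end{equation}

Next, we train the new layer. We apply Lemma \ref{lm-neuron} to each row of $R_\ell$, conditionally on $R_\ell$, and sum over the rows using \eqref{eq-max}. Step (3) of Definition \ref{def-flow} does not increase $\cE_{t_\ell}$. Hence,
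\begin{equation}\label{eq-layer}
	\E\,\cE_{t_\ell}[P_\ell]\leq\cE_{t_\ell}[P_{\ell-1}]
	-\int\E\sum_{r=1}^n(\kappa_K(u_r)-u_r\cdot p)_+^2\,d\mu+150\,n\gamma \,.
\end{equation}
By Lemma \ref{lm-cap}, the integrand is at least $2\delta(\delta/8)^n$. The difference between $4\delta/L$ and this quantity is positive only if $\delta<8(2/L)^{1/n}$, so that
\begin{equation}
	\frac{4\delta}L-2\delta\Big(\frac\delta8\Big)^n\leq\frac{32}L\Big(\frac2L\Big)^{1/n}\leq46\,L^{-1-1/n} \,.
\end{equation}
Combining this with \eqref{eq-drift}, \eqref{eq-layer} and $n\gamma\leq L^{-2}$, we obtain
\begin{equation}
	\E\,\cE_{t_\ell}[P_\ell]\leq\cE_{t_{\ell-1}}[P_{\ell-1}]
	+2\int_{t_{\ell-1}}^{t_\ell}dt\int D_t\,d\mu+46\,L^{-1-1/n}+158\,L^{-2} \,.
\end{equation}
Taking the full expectation and summing over the stages proves \eqref{eq-main}.
\qed

\subsection{Proof of Theorem \ref{thm-class} (iii)}
\label{app-iii}

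We keep the conditioning and the notations $p$ and $K$. Let $u(x)$ be the unit vector in the direction of $\partial_tq_{t_\ell}(x)$. For $x\in\cX_j$ and $\varphi=\frac\pi2t_\ell$,
\begin{equation}
	u(x)=\frac{-x\sin\varphi+\rho e_j\cos\varphi}{(\sin^2\varphi+\rho^2\cos^2\varphi)^{1/2}} \,.
\end{equation}
Hence, $u$ is $1$-Lipschitz on each class. Since $D_t\equiv0$, we have $\kappa_K(u(x))=u(x)\cdot q_{t_\ell}(x)$. We now set
\begin{equation}
	\delta(x):=\big(\kappa_K(u(x))-u(x)\cdot p(x)\big)_+ \,.
\end{equation}
Taylor's formula, with $|\partial_tq_t|\leq2$ and $|\partial_t^2q_t|\leq\pi^2/4$, gives
\begin{equation}\label{eq-drift3}
	|p-q_{t_\ell}|^2-|p-q_{t_{\ell-1}}|^2
	\leq2(q_{t_\ell}-q_{t_{\ell-1}})\cdot(q_{t_\ell}-p)
	\leq\frac{4\delta}L+\frac5{L^2} \,.
\end{equation}

The bound \eqref{eq-layer} does not depend on the distribution of $R_\ell$, and we have $u_1=u(x^*)$. Let $m_r(x)$ be the mass of the closed ball of radius $r<\Delta$ around $x$. This ball meets only the class of $x$. If $\delta(x)>4r$ and $x^*$ lies in the ball, then \eqref{eq-gap} is at least $\delta-2r\geq\delta/2$ at $u_1$. The integrand in \eqref{eq-layer} is then at least $m_r\delta^2/4$, and
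\begin{equation}
	\frac{4\delta}L-\frac{m_r\delta^2}4\leq\frac{16}{m_rL^2} \,.
\end{equation}
If $\delta(x)\leq4r$, we use $4\delta/L\leq16r/L$ instead. Partitioning $\cX$ into $\cN(r)$ sets of diameter at most $r$ shows that $\int m_r^{-1}d\mu\leq\cN(r)$. Summing \eqref{eq-drift3} and \eqref{eq-layer} over the stages, we find
\begin{equation}
	2\,\E\,\cC[P_L]=\E\,\cE_1[P_L]\leq16r+\frac{16\cN(r)+155}L \,,
\end{equation}
which implies the claim.
\qed


\section{Proof of Theorem \ref{thm-sweep}}
\label{app-sweep}

Again, we assume $B=1$. Let $h:=2/L$ and $\eta:=2h(1+\log(2N))$. We first show that every neuron stops near a supporting hyperplane of $K_{t_\ell}$.

\begin{lemma}\label{lm-threshold}
Let $u$ be a row of $R_\ell$, let $\theta_1$ be its threshold at time $T$, and let $\kappa=\kappa_{K_{t_\ell}}(u)$. Then, $|\theta_1-\kappa|\leq\eta$.
\end{lemma}

\begin{proof}
Lemma \ref{lm-neuron} gives $\theta_1\geq\kappa-\gamma\geq\kappa-\eta$. For the upper bound, we use that $a=u\cdot q_{t_{\ell-1}}$ and $c=u\cdot q_{t_\ell}$ satisfy $|a-c|\leq h$. Let $a_*$ be the smallest value of $a$ on the training set, and
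\begin{equation}
	G(\theta):=\int(\theta-a)_+\,d\mu \,.
\end{equation}
For $\theta\geq a_*$, its right derivative $G'(\theta)=\mu(a\leq\theta)$ lies in $[1/N,1]$, so that $\gamma\leq hG'$. On $[a_*,\theta_1)$, the velocity is positive, and therefore
\begin{equation}
	0<v\leq hG'-G+\gamma\leq2hG'-G \,.
\end{equation}
Thus, $G<2h$ and $(\log G)'>1/(2h)$ on $(a_*,\theta_1)$. Since $G(a_*+h)\geq h/N$, this forces
\begin{equation}
	\theta_1\leq a_*+h+2h\log(2N)\leq\min c+\eta \,.
\end{equation}
We also have $\theta_1\leq0$. As $\kappa=\min\{0,\min c\}$, the claim follows.
\end{proof}

We condition on $R_1,\dots,R_{\ell-1}$, and write $p':=P_{\ell-1}(p)$ and $\delta:=\dist(p',K_{t_\ell})$. By \eqref{eq-sweep} and $|\partial_tw_t|\leq2$, the computation \eqref{eq-drift0} applies to $w_t$ with vanishing defect. It gives
\begin{equation}\label{eq-driftw}
	|p'-w_{t_\ell}|^2\leq|p'-w_{t_{\ell-1}}|^2+\frac{4\delta}L+\frac8{L^2} \,.
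\end{equation}
Consider a row $u$ of $R_\ell$, with $\theta_1$ and $\kappa$ as in Lemma \ref{lm-threshold}. We now let $a:=u\cdot p'$, $c:=u\cdot w_{t_\ell}$ and $j:=(\theta_1-a)_+$. Then, $\theta_1-c\leq\theta_1-\kappa\leq\eta$ and $(\kappa-a)_+\leq j+\eta$. Hence,
\begin{align}
	(\max\{a,\theta_1\}-c)^2-(a-c)^2&=2j(\theta_1-c)-j^2
	\;\leq\;2\eta^2-\frac12j^2
	\nonumber\\
	&\leq\frac52\eta^2-\frac14(\kappa-a)_+^2 \,.
\end{align}
We sum over the rows, and average over $R_\ell$ with Lemma \ref{lm-cap}. Together with \eqref{eq-driftw}, this yields
\begin{equation}
	\E\,|P_\ell(p)-w_{t_\ell}|^2\leq|p'-w_{t_{\ell-1}}|^2
	+\Big(\frac{4\delta}L-\frac\delta2\Big(\frac\delta8\Big)^n\Big)+\frac8{L^2}+\frac52n\eta^2 \,.
\end{equation}
The term in parentheses is positive only if $\delta<8(8/L)^{1/n}$, and is therefore at most $91L^{-1-1/n}$. Taking the full expectation and summing over the layers proves the theorem.
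\qed


\end{document}
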